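# A Network-Independent Threshold for Eradicating Stochastic Epidemics When Vaccination Is Imitated Along Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact stochastic version of the networked $SIRS\text{-}V_o$ model, in which media shape opinions and opinions set the rate at which agents imitate vaccinated neighbors. We add a uniform public vaccination program and a bounded fake-news adversary. Let $\beta$ and $\eta$ be the infection rate and the maximal imitation rate per contact, and assume that vaccine immunity wanes at a rate $\delta$ below the recovery rate $\gamma$. For every positive program rate, a media campaign eradicates the epidemic in expected time $O(\log n)$, on every graph with $n$ nodes and from every initial state, whenever $\beta$ is below a graph-independent threshold larger than $\eta$. When the program rate exceeds an explicit graph-independent constant, the best such threshold is exactly $\gamma\eta/\delta$. Above this value, for any fixed program rate and any campaign, the epidemic can last exponentially long on complete graphs. Without a program, one permanently vaccinated agent suffices for eradication in time $O(\text{diameter}+\log n)$ on connected graphs, provided the vaccine is sufficiently long-lasting and imitation exceeds infection by a fixed margin.

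## I. Introduction

Voluntary vaccination spreads socially: people copy the choices of their contacts [1], and public campaigns influence how readily they vaccinate [2]. Leung, Li, She, and Paré [3] combined imitation, opinions, and a media actuator in the deterministic $SIRS\text{-}V_o$ model, in order to learn what opinions can and cannot do for epidemic control. Their strategy holds every node above the vaccination level $1-\gamma/\rho(B)$, where $B$ is the transmission matrix. The guarantee is local, the outbreak returns when the campaign stops, and the required level tends to one on networks with large hubs.

Hubs are also the main obstacle in the stochastic process that such models approximate. An SIS epidemic dies out in logarithmic time when $\rho(B)/\gamma$ stays below one [4]. On power-law random graphs, however, it is long-lived at every positive infection rate [5], and He, Dhara, and Mukherjee [6] recently proved the same for SIRS. Uniform immunization does not restore a threshold in mean-field theory [7]. The closest rigorous remedies act on the degrees directly: they cure in proportion to degree [8], penalize transmission by degree [9], or remove the hubs [10].

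Imitation needs no such targeting, because an agent with many contacts also sees many vaccinated agents. This is the idea behind acquaintance immunization [11]. Here, however, immunity wanes, and the infection obstructs the process that fights it, since infected agents can neither vaccinate nor be imitated. The model thus resembles two competing viruses, for which mean-field theory predicts that the larger ratio of spreading rate to loss rate wins [12]. For the two-type contact process on $\mathbb Z^d$ this was proved for equal death rates [13], [14], and [15] gives a survival condition for unequal rates. These results give no bounds that are uniform over networks of unbounded degree.

In this work we prove such bounds for the $SIRS\text{-}V_o$ process with $\delta<\gamma$. Write $H$ for the imitation matrix that the campaign maintains and $\nu$ for the per-capita rate of the public program. Our contributions are:

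1. for every $\nu>0$, we prove eradication in time $O(\log n)$ whenever $B\le MH$ and $M<M_*$, where $M_*>1$ does not depend on the network and has order $1/\delta$ as $\delta\to0$ (Theorem 1);
2. for $\nu=0$, we prove eradication from one permanently vaccinated agent, if $H\ge B$ with a fixed surplus on a spanning tree and $\delta$ is small (Theorem 2);
3. for $\nu$ above an explicit constant, we extend the first result to all $M<\gamma/\delta$, and we treat unrelated contact and imitation layers at the cost of a factor $4$ (Theorem 3); and
4. we show that $\gamma/\delta$ cannot be improved for any $\nu$ (Theorem 4).

Our proofs use the recovered state and a source of vaccination, so they make no claim about the plain two-type contact process. We do not determine the exact threshold for small $\nu$.

Section II introduces the model and the problems. Section III contains the results and proofs. Section IV applies them to power-law networks, and Section V concludes.

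### Notation

Let $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For a matrix $B$, $k_i[B]$ is its $i$th row sum and $\rho(B)$ is its spectral radius. Matrix inequalities are entrywise.

## II. Model and Problem Formulation

Each agent $i\in[n]$ is susceptible, infected, recovered, or vaccinated, with indicators $s_i,x_i,r_i,v_i\in\{0,1\}$, and holds an opinion $o_i\in[0,1]$. Agent $i$ makes the following transitions.

| Transition | Rate |
|---|---|
| $S\to I$ | $\sum_j\beta_{ij}x_j$ |
| $I\to R$ | $\gamma$ |
| $R\to S$ | $\omega$ |
| $V\to S$ | $\delta$ |
| $S\to V$ and $R\to V$ | $\nu+\sum_j\eta_{ij}(o_i)v_j$ |

Here $\eta_{ij}(o_i)=\eta^{\min}_{ij}+o_i\Delta\eta_{ij}$. The opinions obey

$$\dot o_i=\sum_j a_{ij}\big[(o_j-o_i)+(x_j-o_i)\big]+m_i(t)(1-o_i)-f_i(t)\,o_i .\tag{1}$$

The media input is $m_i\ge0$. The fake-news input $f_i(t)\in[0,\bar f]$ may depend arbitrarily on the past. Setting $\nu=\bar f=0$ and replacing the indicators by their means gives the model of [3] with uniform $\gamma,\omega,\delta$. Government programs and attacks on opinions are proposed there as future work.

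The *eradication time* is $T=\inf\{t: x(t)=0\}$. No infection is imported, so the campaign can be lifted at time $T$ without a rebound. We address two problems:

1. Find conditions, independent of the size and shape of the network, under which a campaign eradicates the epidemic quickly from every initial state.
2. Determine the largest infection rate for which such a guarantee is possible.

The first is treated in Sections III-B and III-C, and the second in Section III-D.

## III. Main Results

**Assumption 1.** We have $0<\delta<\gamma$, $\omega>0$, and $\nu\ge0$. The matrices $B=[\beta_{ij}]$, $A=[a_{ij}]$, $[\eta^{\min}_{ij}]$, and $[\Delta\eta_{ij}]$ are nonnegative with zero diagonals.

Assumption 1 holds throughout. No symmetry is required.

**Lemma 1.** *Let $\underline o\in[0,1)$ and $m_i=\big(1+(k_i[A]+\bar f)\underline o\big)/(1-\underline o)$. Then $o_i(t)\ge\underline o$ for all $i$ and all $t\ge1$.*

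*Proof.* If $o_i=\min_j o_j\le\underline o$, then (1) gives $\dot o_i\ge m_i(1-\underline o)-(k_i[A]+\bar f)\underline o=1$. Hence the minimum reaches $\underline o$ by time $1$ and cannot fall below it again. ∎

In Theorems 1–3 we apply this campaign, restart the clock at time $1$, and write $H=[\eta_{ij}]=[\eta_{ij}(\underline o)]$. The state at the restart is arbitrary. All that we use about opinions is that the vaccination rate of agent $i$ is at least $\nu+\sum_j\eta_{ij}v_j$.

### A. Lineages

Suppose $B\le MH$ with $M\ge1$. Following Harris [16], we build the process from independent Poisson processes:

- *shared arrows* $j\to i$, of rate $\beta_{ij}/M$, infect a susceptible $i$ if $j$ is infected, and vaccinate a susceptible or recovered $i$ if $j$ is vaccinated;
- *unshared arrows* $j\to i$, of rate $\beta_{ij}(1-1/M)$, transmit only the infection;
- *crosses* at $i$, of rate $\delta$, cause $V\to S$ and $I\to R$;
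- *recovery marks*, of rate $\gamma-\delta$, cause $I\to R$;
- *waning marks*, of rate $\omega$, cause $R\to S$;
- *offers*, of rate $\mu$, vaccinate a susceptible or recovered agent when they are *effective*.

Each of the next two subsections specifies $\mu$ and the effective offers. The remaining vaccination rate is generated from further randomness.

The *cure clock* of an agent, started at a given time, waits for an offer, then for the next recovery mark, and then for the next offer or waning mark. It stops if this last mark is an offer, and otherwise begins again. Let $g(a)$ be the probability that it runs longer than $a$. Its mean duration is

$$\tau(\mu)=\Big(1+\frac\omega\mu\Big)\Big(\frac1\mu+\frac1{\gamma-\delta}\Big)+\frac1\mu .$$

**Lemma 2.** *If an agent has no cross and only effective offers while its cure clock runs, then it is vaccinated when the clock stops. Moreover, if $a_0,\theta>0$ and $g(a_0)\le e^{-\theta a_0}$, then $g(a)\le e^{\theta a_0}e^{-\theta a}$ for all $a\ge0$.*

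*Proof.* Consider the last round of the clock. After its first offer the agent is in $V$ or $I$. After the recovery mark it is in $V$ or $R$, and after the final offer it is in $V$.

A fresh clock must pass through each of the later phases. The remaining time from any phase is therefore stochastically at most that of a fresh clock. Thus $g(a+b)\le g(a)g(b)$, and $g(a)\le g(a_0)^{\lfloor a/a_0\rfloor}$. ∎

A *path* $\pi$ to $(i,t)$ consists of agents $j_0,\dots,j_N=i$ and times $0=t_0<t_1<\dots<t_{N+1}=t$. Its *stays* are the sets $\{j_l\}\times[t_l,t_{l+1}]$, and its *jumps* are $j_{l-1}\to j_l$ at time $t_l$. Let $\zeta^\pi$ be the contact process started from $[n]$ in which a cross removes an agent, and a shared arrow or a jump of $\pi$ adds its target whenever its source is present.

**Definition 1 (Admissible Path).** A path $\pi$ is *admissible* if its jumps are arrows of either kind, its stays contain no cross, and

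$$j_l\notin\zeta^\pi_{t_l-},\qquad l=1,\dots,N.\tag{2}$$

Admissibility depends only on the arrows and crosses, so it is independent of the cure clocks. The next lemma adapts the first-ancestor construction of Neuhauser [13].

**Lemma 3.** *Almost surely, if $x_i(t)=1$, then there is an admissible path to $(i,t)$ none of whose agents is vaccinated at any time during its stay.*

*Proof.* Define $\zeta$ with $\zeta_0=[n]$ as follows. A cross removes an agent. An arrow from $j\in\zeta$ adds its target if the arrow is shared or $j$ is infected. By induction over the marks, every infected agent belongs to $\zeta$.

Starting from $(i,t)$, go back to the last time at which the current agent was added to $\zeta$, move to the source of that arrow, and repeat. This gives a path $\pi$ with cross-free stays and $j_l\notin\zeta_{t_l-}$ for $l\ge1$. Induction over the marks also gives $\zeta^\pi\subseteq\zeta$, so $\pi$ is admissible.

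Suppose $j_l$ is vaccinated during its stay. It is then vaccinated at $t_{l+1}$. If $l<N$, the next jump must be a shared arrow. Its target lies outside $\zeta$ and so is not infected. Hence $j_{l+1}$ is vaccinated at $t_{l+1}$. By induction $v_i(t)=1$, a contradiction. ∎

Counting paths directly would cost a factor of the degree at each jump. We avoid this by comparing with a contact process that has more crosses, in which the lineage is unique.

**Lemma 4.** *Let $\theta\ge0$. For each path $\pi$ to $(i,t)$, consider a point process on $[n]\times[0,t]$ minus the stays of $\pi$ that is stochastically dominated by the Poisson process of rate $\delta+\theta$. Suppose it has a density $Z_\pi$ with respect to the Poisson process of rate $\delta$, jointly measurable with $\pi$. Evaluate $Z_\pi$ at the crosses. Then*

$$\mathbb E\sum_{\pi\text{ admissible}}M^{-N(\pi)}Z_\pi\le e^{\theta t}.$$

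*Proof.* Fix $\pi$ and a set $D$ of crosses outside its stays. Let $\varphi_\pi(D)$ be the probability of (2) over the shared arrows. Crosses only shrink $\zeta^\pi$, so $\varphi_\pi$ is increasing in $D$. Let $\Lambda$ be the measure on paths that sums over $N$ and $j_0,\dots,j_{N-1}$ and integrates $\prod_{l=1}^N(\beta_{j_lj_{l-1}}/M)\,dt_l$.

We use the Mecke formula [17, Thm. 4.4]: the expected sum of a nonnegative functional over $N$-tuples of distinct Poisson points is the integral, against the $N$-fold intensity, of its expectation with those points inserted. Applied to the arrows, it shows that the left side equals

$$\int e^{-\delta t}\,\mathbb E_\delta[Z_\pi\varphi_\pi]\,\Lambda(d\pi)\le e^{\theta t}\int e^{-(\delta+\theta)t}\,\mathbb E_{\delta+\theta}[\varphi_\pi]\,\Lambda(d\pi),$$

where subscripts give the rate of the crosses.

By the same formula, the last integral is the expected number of admissible paths made of shared arrows when crosses have rate $\delta+\theta$. For all such paths, $\zeta^\pi$ is the same contact process. The last jump must be the arrow by which $i$ last entered that process, and there is no jump if $i$ never left it. The earlier jumps are determined in the same way. So there is at most one such path, and the integral is at most $1$. ∎

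### B. Eradication With Any Positive Program Rate

Let $\nu>0$. We take $\mu=\nu$, and every offer is effective. Define

$$C_\theta=\sup_{a\ge0}g(a)e^{\theta a},\qquad M_*=\sup_{\theta>0}\frac{1+\theta/\delta}{C_\theta}.$$

**Theorem 1.** *Let $\nu>0$. Then $M_*>1$ and $M_*\ge1/(8\delta\tau(\nu))$. For every $M\in[1,M_*)$ there are $C,c>0$, depending only on $M,\gamma,\delta,\omega,\nu$, such that $B\le MH$ implies*

$$\mathbb P(T>t)\le Cne^{-ct}$$

*for every initial state and all $t\ge0$.*

*Proof.* Lemma 2 with $a_0=1/(2\delta)$ gives $C_\theta\le e^{\theta/(2\delta)}<1+\theta/\delta$ for small $\theta>0$, so $M_*>1$. For $a_0=e\tau(\nu)$, Markov's inequality gives $g(a_0)\le1/e$. Hence $C_{1/a_0}\le e$, which gives the second bound.

Choose $0<\theta<\theta'$ with $MC\le1+\theta/\delta$, where $C=C_{\theta'}$. For a path $\pi$ and $l\ge1$, let $K_l$ be the time interval at $j_l$ that ends at $t_l$ and begins at the end of the previous stay at $j_l$, or at $0$ if there is none. The $K_l$ are disjoint and lie outside the stays.

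If $\pi$ is admissible, then $j_l\in\zeta^\pi$ at the beginning of $K_l$, so (2) forces a cross in $K_l$. Let $\sigma_l$ be the time of the last one, and put $\sigma_0=0$. The sets $J_l=\{j_l\}\times(\sigma_l,t_{l+1}]$ are disjoint and cross-free.

For the path of Lemma 3, no cure clock started at the beginning of $J_l$ stops within $J_l$, since otherwise $j_l$ would be vaccinated at $t_{l+1}$. For a given admissible path, conditionally on the arrows and crosses, this event has probability

$$\prod_{l=0}^Ng(t_{l+1}-\sigma_l)\le Ce^{-\theta't}M^{-N}\prod_{l=1}^N\Big(1+\frac\theta\delta\Big)e^{-\theta(t_l-\sigma_l)}.\tag{3}$$

Consider the point process that, on each $K_l$ read backward from $t_l$, has rate $\delta+\theta$ until its first point, and that has rate $\delta$ everywhere else. It is dominated by the Poisson process of rate $\delta+\theta$. When every $K_l$ contains a cross, its density is the last product in (3). Summing (3) over admissible paths and applying Lemma 4 gives $\mathbb P(x_i(t)=1)\le Ce^{-(\theta'-\theta)t}$. It remains to sum over $i$. ∎

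Neither the degrees nor $\rho(B)$ appear in Theorem 1. In particular, $H\ge B$ suffices however slow the program is.

### C. Eradication Without a Program

If $\nu=0$, a population with no vaccinated agent never acquires one, so some source is needed. We call an agent *committed* if it starts in $V$ and never leaves it.

**Theorem 2.** *There are absolute constants $c_0,c>0$ with the following property. Let $\nu\ge0$ and $H\ge B$. Suppose there is a spanning tree of depth $d$, rooted at a committed agent, such that $\eta_{ij}\ge\beta_{ij}+\mu$ whenever $j$ is the parent of $i$. If $\delta\tau(\mu)\le c_0$, then for every initial state of the other agents,*

$$\mathbb P(T>t)\le4n\cdot432^{d}\,e^{-ct/\tau(\mu)}.$$

*Proof.* Take $M=1$. An offer is effective when the parent of the agent is vaccinated. Put $\epsilon=1/(2\cdot432^2)$, $c_0=\epsilon^2\log2$, and $\tau_0=\tau(\mu)/\epsilon$.

For $l\ge1$, the *cell* $(j,l)$ is $\{j\}\times((l-1)\tau_0,l\tau_0]$. It is *bad* if it contains a cross, or if the cure clock started at its beginning does not stop inside it. The second event has probability at most $\epsilon$, independently over cells.

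A *site* $(j,l)$, with $l\ge0$, is *exposed* if $v_j(l\tau_0)=0$. If $j$ has a parent $j'$, the site is *closed* when $l=0$ or one of the cells $(j,l)$, $(j',l)$ is bad. Sites of the root are neither exposed nor closed. By Lemma 2,

$$(j,l)\text{ exposed and not closed}\ \Longrightarrow\ (j,l-1)\text{ and }(j',l-1)\text{ exposed}.\tag{4}$$

*Contours.* We use Toom's contour argument for Stavskaya's process [18]. Fix an agent, and label it and its successive ancestors $0,1,2,\dots$. Consider walks with three kinds of steps:

- $(a,l)\to(a+1,l)$, allowed only if $(a,l)$ is closed;
- $(a,l)\to(a,l-1)$;
- $(a,l)\to(a-1,l+1)$.

If $(a,l)$ is exposed, then some walk leads from $(a,l)$ to $(a+1,l)$ within the levels $0,\dots,l$. For a closed site, one step suffices. Otherwise we step down, use (4) and induction on $l$ twice to reach $(a+2,l-1)$, and step up.

Erase the loops. If the resulting walk has $h$ steps of the first kind, then they start at $h$ distinct closed sites, and there are $h-1$ steps of each other kind. Thus the walk stays in the levels $(l-h,l]$, and there are at most $27^h$ possible step sequences.

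*Covering the path.* Suppose $x_i(L\tau_0)=1$ for an integer $L\ge1$, and let $\pi$ be the path of Lemma 3. At each level, the site occupied by $\pi$ is exposed. Take a walk from this site at level $L$, with $h_1$ steps of the first kind. Take another at level $L-h_1$, and continue until $h=h_1+h_2+\cdots\ge L$.

These walks use disjoint sets of levels. Only the last can reach level $0$, where it has at most $d$ closed sites. Each of the other closed sites points to a bad cell, and each cell is pointed to at most twice. We obtain a set $\mathcal C$ of at least $(h-d)/2$ bad cells.

The set $\mathcal C$ is determined by $\pi$ and a *code*, which lists the numbers $h_1,h_2,\dots$, the step sequences, and the choices of cells. There are at most $2^h\cdot27^h\cdot2^h=108^h$ codes with a given $h$.

*Summation.* Put $\theta=\delta(1/\epsilon-1)$, so that $\theta\tau_0\le\log2$. Fix a code and an admissible path for which the code defines such a set $\mathcal C$. Let $N_{\mathcal C}$ be the number of crosses in $\mathcal C$. Given the arrows and crosses, all cells of $\mathcal C$ are bad with probability at most

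$$\epsilon^{|\mathcal C|-N_{\mathcal C}}\le(\epsilon e^{\theta\tau_0})^{|\mathcal C|}Z_\pi\le432^{\,d-h}Z_\pi .$$

Here $Z_\pi$ is the density of the Poisson process, outside the stays, that has rate $\delta+\theta=\delta/\epsilon$ on $\mathcal C$ and rate $\delta$ elsewhere. For paths on which the code defines no such set, take $Z_\pi=1$. Applying Lemma 4 to each code gives

$$\mathbb P(x_i(L\tau_0)=1)\le2^L\sum_{h\ge L}108^h\,432^{\,d-h}\le2\cdot432^d\,2^{-L}.$$

This bound is trivial for $L=0$. Sum over $i$ and take $L=\lfloor t/\tau_0\rfloor$. ∎

Since $\tau(\mu)\to1/(\gamma-\delta)$ as $\mu\to\infty$, a network-independent surplus $\mu$ suffices whenever $\delta<c_0(\gamma-\delta)$. The proof gives $c_0$ of order $10^{-12}$, so Theorem 2 should be read as a qualitative statement.

### D. The Exact Threshold

We now show that a sufficiently fast program allows every $M<\gamma/\delta$.

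**Assumption 2.** Let $\bar\eta$ be an upper bound for all $\eta_{ij}$ and all $\delta\beta_{ij}/\gamma$, and let $\lambda=600(\bar\eta+\gamma+\gamma\omega/\delta)$. We have $\nu\ge10\lambda$, and for some $\mathcal R\in[\delta/\gamma,1)$ one of the following holds:

- (a) $\delta B\le\mathcal R\gamma H$;
- (b) $4\delta k_i[B]\le\mathcal R\gamma k_i[H]$ for all $i$.

In case (b), the two layers need not share any edge. Since we use only a lower bound on the vaccination rate, we may take $\nu=10\lambda$. In case (a) we may also take $H=\delta B/(\mathcal R\gamma)$, so that $H\le B$. Write $k_i=k_i[H]$.

Let $u_a=s_a+r_a$ and $y_a=s_a+x_a$. The generator $\mathcal L$ at the current opinions satisfies

$$\begin{aligned}
\mathcal Ls_a&\le\delta+\omega u_a-s_a\Big(\nu+\sum_b(\eta_{ab}v_b+\beta_{ab}x_b)\Big),\\
\mathcal Lu_a&\le\gamma-u_a\Big(\nu+\sum_b\eta_{ab}v_b\Big),\\
\mathcal Ly_a&\le\gamma+\omega u_a-2\gamma y_a,\\
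\mathcal Lx_i&=s_i\sum_j\beta_{ij}x_j-\gamma x_i .
\end{aligned}\tag{5}$$

The third line uses $\delta v_a\le\gamma(1-y_a)$ and $\nu\ge\gamma$.

We bound the whole hierarchy of moments generated by (5). A *pattern* $P$ is a triple of disjoint sets $\mathcal S,\mathcal U,\mathcal Y\subseteq[n]$, possibly together with a *root* $i$ outside them. Its monomial is

$$F_P=\prod_{a\in\mathcal S}s_a\prod_{a\in\mathcal U}u_a\prod_{a\in\mathcal Y}y_a,$$

multiplied by $x_i$ if there is a root. All other agents are *free*.

Agents jump one at a time, so $\mathcal L$ obeys the product rule on $F_P$. Apply (5) to each factor, and keep only free $b$ in the sums over $b$. For a factor $s_a$ in case (a), use

$$\eta_{ab}v_b+\beta_{ab}x_b\ge\eta_{ab}(1-u_b).$$

In the other sums over $b$, drop any term $\beta_{ab}x_b$ and use $v_b\ge1-u_b-y_b$. For the root, use $x_js_j=x_ju_j=0$ and $x_jy_j=x_j$. We obtain

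$$\frac d{dt}\mathbb EF_P\le\sum_{P'}Q_{PP'}\,\mathbb EF_{P'}.\tag{6}$$

The constant matrix $Q$ has nonnegative off-diagonal entries, and it does not couple rooted and unrooted patterns. By the comparison principle for such systems, a supersolution that dominates the moments at one time dominates them afterward.

Define the *size* of $P$ and a discount factor by

$$\ell=|\mathcal S|+|\mathcal U|+\frac{|\mathcal Y|}{10},\qquad z=z_0+\frac{(\ell-1)_+}{10},$$

where $z_0\ge1$ is a parameter. The discount accounts for agents of a large pattern being each other's unvaccinated neighbors. Put

$$p_a(z)=\frac{\delta}{\lambda+\kappa_a/z},\qquad q_a(z)=\frac{4\gamma}{\lambda+k_a/z}.$$

In case (a), let $w_b=1-6q_b(1)\ge0.96$ and $\kappa_a=\sum_b\eta_{ab}w_b$. In case (b), let $w_b=1$ and $\kappa_a=k_a/4$. Finally, let

$$h_P=(3/5)^{|\mathcal Y|}\prod_{a\in\mathcal S}p_a(z)\prod_{a\in\mathcal U}q_a(z),$$

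multiplied by $w_i$ if $i$ is the root. The *contribution* of an agent of $P$ is the part of $(Qh)_P/h_P$ that comes from its factor.

**Lemma 5.** *Under Assumption 2, each agent in $\mathcal S\cup\mathcal U$ contributes at most $-\lambda$, and each agent in $\mathcal Y$ at most $-3\gamma/10$. If $z_0=1$, the root contributes at most $-(1-\mathcal R)\gamma+\gamma\ell/2+\gamma|\mathcal Y|/100$.*

*Proof.* The weights $p_a(z)$ and $q_a(z)$ are nondecreasing in $z$, and they are nonincreasing after division by $z$. So removing an agent does not raise the other weights. Since $z\ge\max\{1,\ell/10\}$, raising the size by at most $\sigma$ multiplies the product of the other weights by at most

$$\Big(1+\frac{\sigma}{10z}\Big)^{\ell}\le\exp\big(\sigma\min\{1,\ell/10\}\big).\tag{7}$$

Adding $b$ to $\mathcal U$ therefore multiplies $h_P$ by at most $e\,q_b(1.1z)\le3q_b(z)\le12\gamma/\lambda\le1/50$. Adding $b$ to $\mathcal Y$ multiplies it by at most $\frac35e^{0.1}\le\frac23$.

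*Agents in $\mathcal Y$.* The contribution is at most

$$\frac53\gamma+\frac53\cdot\frac{12\gamma\omega}{\lambda}-2\gamma\le-\frac{3\gamma}{10}.$$

*An auxiliary bound.* If $\ell\ge1$, $\kappa\ge0$, and $G\ge\kappa(1+z)/(2z)$, then

$$\kappa/z-(G-10\bar\eta\ell)_+\le\nu/2+10\bar\eta.\tag{8}$$

This is clear if $\kappa/z\le\nu/2$. Otherwise,

$$G-\kappa/z\ge\frac{\kappa(z-1)}{2z}\ge\frac{\nu(\ell-1)}{40}\ge10\bar\eta(\ell-1).$$

*Agents in $\mathcal U$.* At most $10\ell$ agents other than $a$ are not free, and $1-\frac1{50}-\frac23\ge\frac14$. By (8) with $G=\kappa=k_a$, the contribution of $a$ is at most

$$\tfrac14\big[\lambda+k_a/z-(k_a-10\bar\eta\ell)_+\big]-\nu\le-\lambda.$$

*Agents in $\mathcal S$.* Since $\kappa_a\le k_a$, we have $q_a/p_a\le4\gamma/\delta$. In case (a), put $G=\sum_b\eta_{ab}(1-3q_b(z))$. For $z\le2$ we have $1-3q_b(z)\ge w_b$. For $z\ge2$ we have $1-3q_b(z)\ge\frac34\ge(1+z)/(2z)$. Hence $G\ge\kappa_a(1+z)/(2z)$. By (8), the contribution is at most

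$$\lambda+\frac{\kappa_a}z+\frac{4\gamma\omega}\delta-\nu-(G-10\bar\eta\ell)_+\le\lambda+\frac{4\gamma\omega}{\delta}+10\bar\eta-\frac\nu2\le-\lambda.$$

In case (b), the term $(G-10\bar\eta\ell)_+$ is replaced by $\frac14(k_a-10\bar\eta\ell)_+$. The same bound follows from (8) with $G=\kappa=k_a$.

*The root.* We claim that

$$p_i(1)\sum_j\beta_{ij}w_j\le\mathcal R\gamma w_i .\tag{9}$$

In case (b) this follows directly from Assumption 2. In case (a), the left side is $\mathcal R\gamma\kappa_i/(\lambda+\kappa_i)$, and

$$\frac{\kappa_i}{\lambda+\kappa_i}\le1-\frac{\lambda}{\lambda+k_i}\le1-\frac{24\gamma}{\lambda+k_i}=w_i .$$

A free $j$ becomes the new root while $i$ joins $\mathcal S$, and the new discount is $1+\ell/10$. By (7) and (9), these terms contribute at most

$$\mathcal R\gamma(1+\ell/10)e^{\min\{1,\ell/10\}}\le\mathcal R\gamma(1+\ell/2).$$

Each $j\in\mathcal Y$ contributes at most $\frac53e\,\beta_{ij}\delta/(\lambda w_i)\le5\gamma\bar\eta/\lambda\le\gamma/100$. The terms with $j\in\mathcal S\cup\mathcal U$ vanish. Adding the recovery term $-\gamma$ completes the proof. ∎

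**Theorem 3.** *Under Assumption 2, there is a constant $C$, depending only on $\gamma,\delta,\omega,\bar\eta$, such that for every initial state and all $t\ge0$,*

$$\mathbb P(T>t)\le Cn^2e^{-(1-\mathcal R)\gamma t}.$$

*Proof.* First drop all sums over $b$ in (5). The resulting system for unrooted patterns is solved by $\hat p^{|\mathcal S|}\hat q^{|\mathcal U|}\hat y^{|\mathcal Y|}$, where

$$\dot{\hat p}=\delta+\omega\hat q-\nu\hat p,\qquad \dot{\hat q}=\gamma-\nu\hat q,\qquad \dot{\hat y}=\gamma+\omega\hat q-2\gamma\hat y,$$

and all three start at $1$. This solution dominates the moments. The limits of $\hat p,\hat q,\hat y$ are strictly below $\delta/(2\lambda)$, $2\gamma/\lambda$, and $3/5$, respectively. Since $k_a\le n\lambda$, there is a time $t_1=t_1(\gamma,\delta,\omega,\bar\eta)$ at which $\mathbb EF_P\le h_P$ for all unrooted $P$, with $z_0=n$.

Next let $z_0=ne^{-\gamma(t-t_1)}$ until the time $t_2=t_1+\gamma^{-1}\log n$. Then $\dot z/z\ge-\gamma$, so Lemma 5 gives, for unrooted $P$,

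$$\dot h_P\ge-\gamma(|\mathcal S|+|\mathcal U|)h_P\ge(Qh)_P .$$

At time $t_2$ we therefore have $\mathbb EF_P\le h_P$ with $z_0=1$. Since $x_i\le2w_i$, we also have $\mathbb EF_P\le2h_P$ for rooted $P$ at that time.

Finally, keep $z_0=1$. Summing the contributions in Lemma 5 gives $(Qh)_P\le-(1-\mathcal R)\gamma h_P$ for every rooted $P$. By (6), $\mathbb EF_P\le2e^{-(1-\mathcal R)\gamma(t-t_2)}h_P$ for $t\ge t_2$. The pattern that consists of a root alone gives

$$\mathbb P(x_i(t)=1)\le2e^{-(1-\mathcal R)\gamma(t-t_2)},$$

which holds trivially for $t<t_2$. Summing over $i$ proves the theorem with $C=2e^{\gamma t_1}$. ∎

The program rate in Assumption 2 stays bounded as $\mathcal R\to1$. The next theorem shows that no fixed rate works beyond that point.

**Theorem 4.** *Let $\beta_{ij}=\beta$ and $0<\eta^{\min}\le\eta_{ij}(o)\le\eta$ for all $i\ne j$ and $o\in[0,1]$. Suppose $\beta\delta>\gamma\eta$, and fix any $\nu\ge0$. Start with $\lfloor n/2\rfloor$ agents infected and the rest vaccinated. Then there is $c>0$ such that, for all large $n$ and every non-anticipating media input,*

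$$\mathbb P(T>e^{cn})\ge1-e^{-cn}.$$

*Proof.* Let $N_S,N_I,N_R,N_V$ count the agents in each state. Fix $a\in(\gamma/\delta,\beta/\eta)$ and a small $\epsilon>0$. We attach a strip to each of three functions:

$$\begin{aligned}
\Phi_1&=N_V+N_R/2, &&[n/10,\ n/9];\\
\Phi_2&=-N_S-N_R, &&[-\epsilon^2n,\ -\epsilon^2n/2];\\
\Phi_3&=N_I+a\epsilon N_S, &&[\epsilon n,\ (\epsilon+\epsilon^2)n].
\end{aligned}$$

Each function starts above its strip and has jumps of size at most one. Let $\sigma$ be the first time that one of them is below its strip. Before $\sigma$ we have $N_V\ge n/20$ and $N_I>0$, so $T\ge\sigma$.

Call the sum of rate times jump size over the upward jumps the *gain*, and the same sum over the downward jumps the *loss*. Before $\sigma$, and inside each strip, the gain exceeds the loss by a fixed factor greater than one:

- For $\Phi_1$, we have $N_I\ge4n/5$. Recoveries gain at least $2\gamma n/5$, while $V\to S$ loses at most $\gamma n/9$. Also, $R\to V$ gains at least $\eta^{\min}N_VN_R/2$, while $R\to S$ loses $\omega N_R/2$.
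- For $\Phi_2$, vaccinations gain at least $\eta^{\min}\epsilon^2n^2/40$, and the loss is at most $\gamma n$.
- For $\Phi_3$, we have $N_I=\epsilon n(1+O(\epsilon))$ and $N_V=n(1-O(\epsilon))$. Infections gain $(1-a\epsilon)\beta N_IN_S$, while $S\to V$ loses at most $a\epsilon(\nu+\eta n)N_S$. Also, $V\to S$ gains $a\epsilon\delta N_V$, while recoveries lose $\gamma N_I$. The claim follows from $\beta>a\eta$ and $a\delta>\gamma$.

Hence, for a small constant $\alpha>0$, we have $\mathcal Le^{-\alpha\Phi_k}\le0$ inside the strip $[b_kn,b_k'n]$ of $\Phi_k$. The total jump rate is $O(n^2)$, so above the strip $\mathcal Le^{-\alpha\Phi_k}\le Cn^2e^{-\alpha b_k'n}$. Dynkin's formula and Markov's inequality give

$$\mathbb P(\sigma\le t)\le(1+Cn^2t)\sum_{k=1}^3e^{-\alpha(b_k'-b_k)n}.$$

Take $t=e^{cn}$ with $c$ small. ∎

To summarize, let contacts and imitation follow the same graph $G$, with adjacency matrix $A_G$. That is, $B=\beta A_G$ and $\eta_{ij}(o)=(\eta^{\min}+o\,\Delta\eta)[A_G]_{ij}$, where $\eta^{\min}>0$ as in [3]. Put $\eta=\eta^{\min}+\Delta\eta$.

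**Definition 2 (Universal Threshold).** The *universal threshold* $\beta_c$ is the supremum of those $\beta$ for which some campaign of Lemma 1 gives $\mathbb ET=O(\log n)$, uniformly over graphs, initial states, and fake-news inputs.

**Corollary 1.** *For every $\nu>0$, we have $\eta<M_*\eta\le\beta_c\le\gamma\eta/\delta$. If $\nu\ge6000(\eta+\gamma+\gamma\omega/\delta)$, then*

$$\beta_c=\frac{\gamma\eta}{\delta}.$$

*Proof.* The lower bounds follow from Theorem 1 and from Theorem 3(a) with $\bar\eta=\eta$, by taking $\underline o$ close to $1$. The upper bound is Theorem 4. ∎

## IV. Example

Let $G$ be the simple graph underlying the configuration model with independent degrees of law proportional to $k^{-\alpha}$ on $k\ge3$, where $\alpha>2$. Without vaccination, and starting with everyone infected, the epidemic survives with high probability for a time $\exp(n^{1-\epsilon})$, for all $\beta,\omega>0$ and $\epsilon\in(0,1)$ [6, Thm. 2.1]. The target level $1-\gamma/(\beta\rho(A_G))$ of [3] tends to one, because $\rho(A_G)$ is at least the square root of the largest degree.

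By Theorem 1, any $\eta\ge\beta$ and any $\nu>0$ allow a campaign that reduces the expected eradication time to $O(\log n)$. This does not require high coverage. If agent $i$ has degree $d_i$, then

$$\frac d{dt}\mathbb Ev_i\le\nu+\eta d_i-\delta\,\mathbb Ev_i .$$

So if nobody is vaccinated at first, the expected coverage never exceeds $(\nu+\eta\bar d)/\delta$, where the average degree $\bar d$ is bounded with high probability. For small $\beta=\eta$ and small $\nu$, this coverage is arbitrarily small.

With high probability, these graphs are also connected and have diameter $O(\log n)$; see [6, Sec. 2]. Under the hypotheses of Theorem 2, applied to a breadth-first tree, one committed agent therefore gives logarithmic eradication time with no program.

## V. Conclusion

We have analyzed the stochastic $SIRS\text{-}V_o$ process without a mean-field approximation, assuming that vaccine immunity outlasts infection on average. When vaccination is imitated along contacts and seeded at any positive rate, a media campaign gives an eradication threshold that does not depend on the network. Below the threshold, eradication occurs from every initial state in logarithmic time and withstands bounded attacks on opinions. With a sufficiently fast program, the universal threshold is exactly $\gamma\eta/\delta$.

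We have not determined $\beta_c$ for slow programs or treated the case $\beta=\beta_c$. Without a program, we prove eradication only for $B\le H$, with a committed agent, a surplus of imitation, and small $\delta$. It remains open whether a threshold of order $1/\delta$ holds there. The numerical constants are not optimized.
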